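\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}

\title{\bf Undiscounted Optimal Stopping of Nondegenerate Driftless SDEs in the Plane:\\ A Proof by Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Agram, \O ksendal, Proske and Tymoshenko on optimal stopping of the equation $dX=\sigma(X)\,B(dt,dx)$. Here $B$ is a Brownian sheet, $\sigma\in C_b^1(\R)$ is bounded away from zero, and the reward $g(X)$ is undiscounted, with $g\ge0$ continuous. The proof rests on one fact: along a horizontal line the solution reaches every level. It follows that the value function and the least superharmonic majorant both equal the constant $\sup g$. The first exit from the continuation region along the line is optimal whenever it is almost surely finite, and the original uniform integrability hypothesis is not needed.

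We also examine the companion statement of the same authors for It\^o sheets. We show that it fails under its stated hypotheses. We prove it when the quadratic variation diverges along a horizontal line and the reward depends only on the value of the sheet.
\end{abstract}

\noindent{\bf Keywords:} Brownian sheet; stopping points; superharmonic majorants; recurrence.

\noindent{\bf MSC 2020:} 60G40; 60G44; 60G60.

\section{Introduction}

For a Markov process with one time parameter, Dynkin~\cite{Dyn} identified the value of an optimal stopping problem with the least excessive majorant of the reward. For diffusions on the line, this majorant can be described by concavity (see Dynkin--Yushkevich~\cite{DY} and Dayanik--Karatzas~\cite{DK}). The undiscounted recurrent case is the easiest one, because one can wait at no cost until the reward is close to its supremum. \O ksendal~\cite[Section~10.1]{O} works this out for planar Brownian motion.

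With two parameters, stopping times are replaced by stopping points, and even optional sampling requires care (Washburn--Willsky~\cite{WW}). Mandelbaum and Vanderbei~\cite{MV} studied the stopping problem for discrete parameters, and Mazziotto and Szpirglas~\cite{MS} treated it in the plane by means of the Snell envelope. General existence theorems for optimal stopping points were obtained by Millet~\cite{Mil}, by Dalang~\cite{Dal} on Loeb spaces, and by Nualart~\cite{Nua}.

Recently, Agram, \O ksendal, Proske and Tymoshenko~\cite{AOPT} considered the equation
\begin{equation}\label{SDE}
X^y_{t,x}=y+\int_0^t\!\!\int_0^x\sigma(X^y_{u,v})\,B(du,dv),\qquad t,x\ge0,
\end{equation}
where $B$ is a Brownian sheet and
\begin{equation}\label{sigma}
\sigma\in C_b^1(\R),\qquad |\sigma|\ge\delta>0 .
\end{equation}
The theorem they present as their main result, \cite[Theorem~6.11]{AOPT}, concerns a continuous reward $g:\R\to[0,\infty)$. It says that the value function $g^*$ equals the least superharmonic majorant $\widehat g$. Under finiteness and integrability conditions, it also produces optimal and nearly optimal stopping points from exit times along a line $x=x_0$.

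Their proof first shows that superharmonicity amounts to concavity, using two parameter optional sampling. It then compares the one and two parameter majorants. A Dambis--Dubins--Schwarz time change and the Markov property show that stopping at an exit time preserves superharmonicity. After these steps (Theorem~6.7, Corollary~6.8 and Lemma~6.9 there), the proof of the one parameter existence theorem \cite[Theorem~10.1.9]{O} is repeated, with its truncation and limit arguments. We know of no other proof in the literature.

\medskip
\noindent{Main contributions.}

\medskip
\noindent{(I) A direct proof of the main theorem.}

Under \eqref{sigma}, the martingale $t\mapsto X^y_{t,x_0}$ hits every level $a$. Waiting for it to do so earns $g(a)$. On the other hand, the constant $\sup g$ is a superharmonic majorant of $g$. These two observations give
\[
g^*=\widehat g\equiv\sup g .
\]
All the continuation regions are therefore sublevel sets of $g$, and the assertions about exit times hold path by path. This proves all four parts of \cite[Theorem~6.11]{AOPT} without any of the steps listed above (Theorem~\ref{main}). It also removes the uniform integrability hypothesis from the last part.

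The ingredients are not new. The restriction to a horizontal line and the lower bound on the quadratic variation are taken from~\cite{AOPT}. The hitting lemma is classical, and so is the waiting argument recalled above. Since a nonnegative concave function on $\R$ is constant, the formula $\widehat g\equiv\sup g$ is also implicit in \cite[Theorem~6.7]{AOPT}, although it is neither stated nor used there. Our contribution is to notice that the waiting argument alone proves the whole two parameter theorem.

\medskip
\noindent{(II) The companion statement for It\^o sheets.}

A parallel statement, \cite[Theorem~6.1]{AOPT}, concerns a class of It\^o sheets and rewards that may depend on the parameter. It cannot be proved as stated: Proposition~\ref{counter} gives examples with $g^*\ne\widehat g$. We prove it when the quadratic variation diverges along a horizontal line and the reward depends only on the value of the sheet (Corollary~\ref{ito}). Part (I) is independent of this discussion.

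\medskip
\noindent{Organization of the paper.}
Section~2 contains the hitting lemma, Section~3 the main theorem and its proof, and Section~4 the results on It\^o sheets.

\section{A classical fact about one parameter martingales}

The following lemma is well known (see, e.g., \cite[Chapter~V, \S1]{RY}). We include the usual proof by an exponential martingale.

\begin{lemma}\label{hit}
Let $Y$ be a continuous martingale with $Y_0=y\in\R$ and $\langle Y\rangle_\infty=\infty$ a.s. Then for each $a\in\R$ the time $T_a:=\inf\{t\ge0:Y_t=a\}$ is a.s.\ finite.
\end{lemma}

\begin{proof}
Changing signs if necessary, assume that $a\ge y$. For $\lambda>0$, It\^o's formula shows that $L_t:=\exp\big(\lambda(Y_t-a)-\tfrac12\lambda^2\langle Y\rangle_t\big)$ is a local martingale. Up to time $T_a$ we have $Y\le a$, so $L_{t\wedge T_a}$ takes values in $[0,1]$ and is a martingale. Hence
\[
e^{-\lambda(a-y)}=\E[L_{t\wedge T_a}]\le\P(T_a<\infty)+\E\big[e^{-\lambda^2\langle Y\rangle_t/2}\big].
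\]
Let $t\to\infty$ and then $\lambda\downarrow0$.
\end{proof}

\section{Optimal stopping points for homogeneous SDEs in the plane}

Let $\{\F_{t,x}\}$ be the completed filtration of $B$. We need one basic property of the stochastic integral (see \cite[Section~2]{CW} and \cite[Chapter~2]{Wal}). Let $\beta$ be predictable, with $\E\int_R\beta^2<\infty$ for each bounded rectangle $R$. Then
\begin{equation}\label{Z}
Z(t,x):=\int_0^t\!\!\int_0^x\beta(u,v)\,B(du,dv)
\end{equation}
has a continuous version, and for fixed $x$ the process $Z(\cdot,x)$ is an $\{\F_{t,x}\}_{t\ge0}$-martingale with quadratic variation $\int_0^t\int_0^x\beta(u,v)^2\,dv\,du$.

Let $X^y$ be the continuous strong solution of \eqref{SDE}. We use the notions of~\cite{AOPT}.

\begin{definition}\label{def}
\begin{enumerate}
\item A \emph{stopping point} is a random element $\tau=(\tau_1,\tau_2)$ of $[0,\infty]^2$ such that $\{\tau_1\le t,\ \tau_2\le x\}\in\F_{t,x}$ for all $t,x\ge0$. We write $\T$ for the set of stopping points and $\T_b$ for the bounded ones. A function of $X^y_\tau$ is taken to be $0$ when $\tau$ is not finite.
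\item A lower semicontinuous $f:\R\to[0,\infty]$ is \emph{superharmonic} if $f(y)\ge\E[f(X^y_\tau)]$ for every $y$ and every $\tau\in\T$ with $\E[\tau_1\tau_2]<\infty$.
\item For a continuous $g:\R\to[0,\infty)$, the \emph{value function} and the \emph{least superharmonic majorant} are
\[
g^*(y):=\sup_{\tau\in\T}\E[g(X^y_\tau)],\qquad
\widehat g(y):=\inf\{f(y):f\ge g,\ f\text{ superharmonic}\}.
\]
\end{enumerate}
\end{definition}

Given $x_0>0$, $y\in\R$ and an open set $G\subset\R$, put
\[
Y_t:=X^y_{t,x_0},\qquad \tau_G:=\inf\{t\ge0:Y_t\notin G\}.
\]
If $T$ is a stopping time of $\{\F_{t,x_0}\}_{t\ge0}$, such as $\tau_G$, then $(T,x_0)$ is a stopping point. Indeed, the event $\{T\le t,\ x_0\le x\}$ is empty for $x<x_0$, and it belongs to $\F_{t,x_0}\subset\F_{t,x}$ for $x\ge x_0$.

The following theorem contains \cite[Theorem~6.11]{AOPT}.

\begin{theorem}\label{main}
Assume \eqref{sigma}. Let $g:\R\to[0,\infty)$ be continuous and put $M:=\sup g\in[0,\infty]$. Then the following hold for all $x_0>0$ and $y\in\R$.
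\begin{itemize}
\item[(i)] $g^*=\widehat g\equiv M$.
\item[(ii)] Let $g$ be bounded, let $\varepsilon>0$, and put $D_\varepsilon:=\{g<\widehat g-\varepsilon\}$. Then $\tau_{D_\varepsilon}<\infty$ a.s.\ and
\[
\big|g^*(y)-\E[g(X^y_{\tau_{D_\varepsilon},x_0})]\big|\le\varepsilon .
\]
\item[(iii)] Put $D:=\{g<g^*\}$, and for $N\ge1$ put $g_N:=g\wedge N$ and $D_N:=\{g_N<\widehat{g_N}\}$. Then $D_N=D\cap\{g<N\}$ and $D_N\nearrow D$. If every $\tau_{D_N}$ is a.s.\ finite, then
\[
g^*(y)=\lim_{N\to\infty}\E[g(X^y_{\tau_{D_N},x_0})].
\]
\item[(iv)] If $\tau_D<\infty$ a.s., then the stopping point $(\tau_D,x_0)$ is optimal:
\[
g^*(y)=\E[g(X^y_{\tau_D,x_0})].
\]
Moreover, $\tau_D<\infty$ a.s.\ if and only if $g$ attains its supremum.
\end{itemize}
\end{theorem}

The proof has two steps.

\subsection{Waiting for a level}

The process $Y$ is a continuous martingale with
\begin{equation}\label{bracket}
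\langle Y\rangle_t=\int_0^t\!\!\int_0^{x_0}\sigma(X^y_{u,v})^2\,dv\,du\ \ge\ \delta^2x_0t .
\end{equation}
By Lemma~\ref{hit}, each of its hitting times $T_a$ is a.s.\ finite.

\begin{lemma}\label{wait}
Under the hypotheses of Theorem~\ref{main}, $\displaystyle\sup_{\tau\in\T_b}\E[g(X^y_\tau)]=M$ for every $y$.
\end{lemma}

\begin{proof}
No expected reward exceeds $M$. For any $a\in\R$, the bounded stopping points $(T_a\wedge n,x_0)$ give, since $g\ge0$,
\[
\E[g(Y_{T_a\wedge n})]\ \ge\ g(a)\,\P(T_a\le n)\ \longrightarrow\ g(a)\qquad(n\to\infty).\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem \ref{main}}

(i) Clearly $g^*\le M$, so $g^*\equiv M$ by Lemma~\ref{wait}. If $f$ is a superharmonic majorant of $g$, then
\[
f(y)\ge\E[f(X^y_\tau)]\ge\E[g(X^y_\tau)]\qquad\text{for all }\tau\in\T_b,
\]
so $f\ge M$ by the same lemma. The constant $M$ is itself a superharmonic majorant. Hence $\widehat g\equiv M$.

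\medskip
For the remaining parts, let $G=\{g<c\}$ be a sublevel set of $g$. Its complement is closed and $Y$ is continuous, so
\begin{equation}\label{exit}
c\le g(Y_{\tau_G})\le M\qquad\text{on }\{\tau_G<\infty\}.
\end{equation}
If $G\ne\R$, then $\tau_G<\infty$ a.s., because $\tau_G\le T_a$ for any $a\notin G$.

\medskip
(ii) By (i), $D_\varepsilon=\{g<M-\varepsilon\}$, which is not all of $\R$. Take expectations in \eqref{exit} with $c=M-\varepsilon$.

\medskip
(iii) By (i), applied to $g$ and to $g_N$, we have $D=\{g<M\}$ and $\widehat{g_N}\equiv M\wedge N$. Therefore
\[
D_N=\{g<M\wedge N\}=D\cap\{g<N\}\nearrow D .
\]
If $\tau_{D_N}<\infty$ a.s., then \eqref{exit} gives $M\wedge N\le\E[g(Y_{\tau_{D_N}})]\le M$. Let $N\to\infty$.

\medskip
(iv) If $\tau_D<\infty$ a.s., then \eqref{exit} with $c=M$ gives $g(Y_{\tau_D})=M$ a.s. Thus $(\tau_D,x_0)$ is optimal and $g$ attains its supremum. Conversely, if $g$ attains its supremum, then $D\ne\R$, and so $\tau_D<\infty$ a.s.\hfill$\square$

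\begin{remark}[Conventions]
The main result of \cite{AOPT} is introduced with a parenthetical restriction to accessible stopping points. Our upper bounds hold for all stopping points. Our lower bounds use only the points $(T,x_0)$, which lie on a deterministic increasing path from the origin. So the theorem is unchanged if $\T$ is replaced in Definition~\ref{def} by any subclass containing these points.

One may also define $\tau_G$ by an infimum over $t>0$. By Lemma~\ref{hit}, $Y$ is a.s.\ unbounded above and below, so it visits every level at positive times, and the proof is the same.
\end{remark}

\begin{remark}[Existence]
For bounded $g$, an optimal stopping point exists exactly when $g$ attains its supremum. Indeed, if it does not, then every stopping point has a reward strictly below $M$, and hence an expected reward strictly below $M$.
\end{remark}

\section{The companion statement for It\^o sheets}

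Let $Z$ be the It\^o sheet \eqref{Z}. In \cite{AOPT} its state is enlarged in two ways:
\begin{align}
W^w(z)&=\big(z_0+z,\ y+Z(z)\big), & w&=(z_0,y),\label{A}\\
W^w(t,x)&=\big(s+tx,\ y+Z(t,x)\big), & w&=(s,y).\label{B}
\end{align}
The first form is the setting of Theorem~6.1 there, and the second is used in the proof of Theorem~6.6. One may also read \eqref{A} with $Z(z)$ replaced by the integral of $\beta$ against $B$ over the shifted rectangle $[z_0,z_0+z]$. We call this the \emph{shifted form}. In each case $W^w(0)=w$, so stopping points are measured from the starting corner. We define $g^*$ and $\widehat g$ as in Definition~\ref{def}, with $W^w$ in place of $X^y$.

\subsection{A sufficient condition}

\begin{corollary}\label{ito}
Suppose that for some $x_0>0$,
\begin{equation}\label{div}
\int_0^\infty\!\!\int_0^{x_0}\beta(u,v)^2\,dv\,du=\infty\qquad\text{a.s.}
\end{equation}
Let $g\ge0$ be a continuous real function of the last coordinate $y$ alone. Then (i)--(iv) of Theorem~\ref{main} hold for each of the processes \eqref{A} and \eqref{B}, with exit times taken along the line $x=x_0$.
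\end{corollary}

\begin{proof}
Equation \eqref{SDE} was used only to show that $Y$ is a continuous martingale with $\langle Y\rangle_\infty=\infty$. By \eqref{div}, the process $Y_t:=y+Z(t,x_0)$ has these properties. The proof in Section~3 therefore applies, with $f(w)$ and $W^w(\tau)$ in place of $f(y)$ and $X^y_\tau$.
\end{proof}

\subsection{Two counterexamples}

Part (i) of \cite[Theorem~6.1]{AOPT} asserts that $g^*=\widehat g$ for every continuous $g\ge0$, provided that $\beta$ is predictable and square integrable and
\begin{equation}\label{H}
z\mapsto\E[\beta(z)^2]\text{ is continuous},\quad \beta(0)=0,\quad
\sup_{x>0}\frac1x\int_0^x\E[\beta(0,v)^2]\,dv=\infty .
\end{equation}
These conditions hold for the deterministic function
\begin{equation}\label{beta}
\beta(t,x)=\sqrt x\,\exp\big(-\tfrac12\,txe^x\big).
\end{equation}
Indeed, the average in \eqref{H} equals $x/2$, and $\int_{\R_+^2}\beta^2=\int_0^\infty e^{-x}\,dx=1$.

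\begin{proposition}\label{counter}
\begin{itemize}
\item[(i)] Consider \eqref{A} or its shifted form, with any $\beta$ satisfying \eqref{H}. There is a continuous $g:\R^3\to[0,1]$ with $g^*(0)<\widehat g(0)$.
\item[(ii)] Consider \eqref{A} or \eqref{B}, with $\beta$ given by \eqref{beta}. For $g(w)=y^2$ we have $g^*(0)\le16$ and $\widehat g\equiv\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $\E[\beta^2]$ is continuous and not identically zero. So there is $z_1=(t_1,x_1)$ with $\E[Z(z_1)^2]>0$. For $k\ge1$ let
\[
h_k(z,y):=\big(1-k|z-z_1|-k|y|\big)^+ ,
\]
and let $f$ be a superharmonic majorant of $h_k$. A stochastic integral over a rectangle of zero area vanishes. Hence the deterministic stopping points $(t_1,0)$ and $(0,x_1)$ give
\[
f(0,0,0)\ge f(t_1,0,0)\ge f(t_1,x_1,0)\ge1 .
\]
Thus $\widehat{h_k}(0)\ge1$ for every $k$.

On the event $\{Z(z_1)\ne0\}$, the continuous function $z\mapsto|z-z_1|+|Z(z)|$ has no zero and tends to infinity with $|z|$. It therefore has a positive minimum, and $\sup_z h_k(z,Z(z))=0$ for large $k$. By bounded convergence,
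\[
h_k^*(0)\le\E\Big[\sup_z h_k(z,Z(z))\Big]\longrightarrow\P\big(Z(z_1)=0\big)<1 .
\]
Take $g=h_k$ with $k$ large.

(ii) Cairoli's inequality (\cite{Cai}, see also \cite[Section~1]{CW}) states that
\[
\E\Big[\sup_z Z(z)^2\Big]\le16\sup_z\E[Z(z)^2]
\]
for every continuous martingale $Z$ of the filtration $\{\F_{t,x}\}$. Since $\int_{\R_+^2}\beta^2=1$, this gives $g^*(0)\le16$.

Put $\kappa:=\E[Z(1,1)^2]>0$, and let $f$ be a superharmonic majorant of $g$. If $f\ge g+c$ everywhere for a constant $c\ge0$, then for every $w$,
\[
f(w)\ge\E[f(W^w(1,1))]\ge\E\big[(y+Z(1,1))^2\big]+c=g(w)+c+\kappa .
\]
By induction $f\ge g+n\kappa$ for all $n$, so $f\equiv\infty$.
\end{proof}

\begin{remark}
Part (ii) shows that \eqref{div} cannot simply be omitted from Corollary~\ref{ito}. Part (i) applies to $\beta(t,x)=\sqrt x$, which satisfies \eqref{div}. So for the process \eqref{A} the restriction on the reward cannot be omitted either. The mechanism in (i) is that a sheet restarted from its value at a single point loses the noise in the two adjacent strips. The need to retain boundary data when restarting is studied in the later paper~\cite{AOPT2}.
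\end{remark}

\begin{thebibliography}{99}

\bibitem{AOPT} N.~Agram, B.~\O ksendal, F.~Proske and O.~Tymoshenko. Optimal stopping for systems driven by the Brownian sheet. arXiv:2603.12853, March 2026.

\bibitem{AOPT2} N.~Agram, B.~\O ksendal, F.~Proske and O.~Tymoshenko. Markov property for systems driven by the Brownian sheet. arXiv:2609.37805, 2026.

\bibitem{Cai} R.~Cairoli. Une in\'egalit\'e pour martingales \`a indices multiples et ses applications. \emph{S\'eminaire de Probabilit\'es}, 4:1--27, 1970.

\bibitem{CW} R.~Cairoli and J.~B. Walsh. Stochastic integrals in the plane. \emph{Acta Math.}, 134:111--183, 1975.

\bibitem{Dal} R.~C. Dalang. Optimal stopping of two-parameter processes on nonstandard probability spaces. \emph{Trans. Amer. Math. Soc.}, 313:697--719, 1989.

\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.}, 107:173--212, 2003.

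\bibitem{Dyn} E.~B. Dynkin. The optimum choice of the instant for stopping a Markov process. \emph{Soviet Math. Dokl.}, 4:627--629, 1963.

\bibitem{DY} E.~B. Dynkin and A.~A. Yushkevich. \emph{Markov Processes: Theorems and Problems}. Plenum Press, 1969.

\bibitem{MV} A.~Mandelbaum and R.~J. Vanderbei. Optimal stopping and supermartingales over partially ordered sets. \emph{Z. Wahrsch. Verw. Gebiete}, 57:253--264, 1981.

\bibitem{MS} G.~Mazziotto and J.~Szpirglas. Arr\^et optimal sur le plan. \emph{Z. Wahrsch. Verw. Gebiete}, 62:215--233, 1983.

\bibitem{Mil} A.~Millet. On randomized tactics and optimal stopping in the plane. \emph{Ann. Probab.}, 13:946--965, 1985.

\bibitem{Nua} D.~Nualart. Randomized stopping points and optimal stopping on the plane. \emph{Ann. Probab.}, 20:883--900, 1992.

\bibitem{O} B.~\O ksendal. \emph{Stochastic Differential Equations: An Introduction with Applications}. 6th edition, Springer, 2003.

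\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. 3rd edition, Springer, 1999.

\bibitem{Wal} J.~B. Walsh. An introduction to stochastic partial differential equations. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIV--1984}, Lecture Notes in Math.\ 1180, pages 265--439. Springer, 1986.

\bibitem{WW} R.~B. Washburn and A.~S. Willsky. Optional sampling of submartingales indexed by partially ordered sets. \emph{Ann. Probab.}, 9:957--970, 1981.

\end{thebibliography}

\end{document}
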